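\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\independent}{\perp\mkern-9.5mu\perp}

\title{\bf\Large When Does a Short-Term Experiment Identify Long-Term Causal Effects under a Confounder That Changes over Time?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when an experiment with short follow-up, combined with confounded observational data, identifies the effect of a binary treatment on a long-term outcome. The confounder is a hidden state with finitely many values. It affects the treatment and every outcome, and in any specified set of periods it may change in response to the treatment and earlier outcomes. The outcomes are continuous, their densities are nonparametric, and each may depend on any specified set of earlier variables. We give a criterion that can be checked in polynomial time and prove that it is complete. If it holds, the effect is identified for generic distributions. If it fails, the identified set contains an interval for an open dense set of distributions. For a stable confounder, the criterion shows that a baseline proxy may affect the short-term outcomes directly, which proximal data fusion rules out. For a confounder that changes in every period, it shows that the exclusion restriction may pass from one variable to another, but must hold for some variable in each period from the last experimental wave to the target. It also gives the exact number of experimental waves needed for outcomes with any given memory.
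\end{abstract}

\section{Introduction}

Randomized experiments often end years before the outcome of interest can be measured. Observational records may cover that outcome, but their treated and untreated units differ in unrecorded ways. Data fusion tries to use the short-term outcomes, which both sources contain, to correct the long-term observational comparison. Some restriction is needed for this to work, since otherwise the experiment adds no information about the long-term effect \citep{obradovic}.

Several sufficient restrictions are known. \citet{athey} assume latent unconfoundedness. \citet{ghassami} point out that, barring exact cancellations, this assumption prevents the confounder from affecting the long-term outcome directly. They offer three alternatives: equi-confounding, a bespoke instrument, and a proxy that directly affects neither the short-term nor the long-term outcome. \citet{imbens} use three sequential short-term outcomes. Related designs with proxies or additional measurements are studied by \citet{hung} and \citet{kawato}.

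These results do not say which other designs work, or when nothing can work. The question is most pressing when the confounder is not fixed. Over the years that separate an experiment from its target, ability, health and family circumstances change, and the treatment itself may change them. The hidden variables are then both confounders and mediators.

We answer the question for a hidden state with finitely many values. The analyst specifies which earlier variables may directly affect each outcome, and the periods in which the state may change. No functional form is assumed for treatment selection or for the effects of the treatment. Theorem~\ref{thm:main} gives a necessary and sufficient condition for generic identification, for every such specification. Three consequences illustrate its content.
\begin{itemize}
\item If the confounder is stable, a baseline covariate can serve as a proxy even when it directly affects all short-term outcomes. It need only be excluded from the long-term outcome.
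\item If the confounder changes in every period, one exclusion per period, from the last experimental wave to the target, is necessary and sufficient. No single variable has to be a valid proxy.
\item If outcomes have memory $d$, one experimental wave suffices under a stable confounder, given $d+3$ observational waves. If the confounder changes in every period, exactly $d+2$ experimental waves are needed, however long the observational panel is.
\end{itemize}

To our knowledge, no completeness result was available for long-term data fusion with a changing finite confounder. Algorithms for unrestricted hidden variables \citep{lee} cannot exploit the number of states and identify none of the effects considered here. Results that do exploit it give sufficient conditions or treat small graphs \citep{kruskal,allman09,kasahara,hushum,kuroki,allman15,gordon}, and they proceed by recovering the law of the hidden variable. In many of our identified designs that law cannot be recovered. We borrow the rank and eigenvector arguments of this literature and of \citet{miao}, the change-of-basis view of hidden Markov models \citep{hsu}, and the theorem of \citet{kuhn} on mixtures of strategies with perfect recall.

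Section~\ref{sec:desc} describes the model, and Section~\ref{sec:prox} reviews proximal data fusion. Section~\ref{sec:crit} states the criterion and its consequences. Section~\ref{sec:est} treats estimation, and Section~\ref{sec:conc} concludes. Proofs appear in the Supplementary Materials.

\section{Problem Description}\label{sec:desc}

Let $A\in\{0,1\}$ be the treatment, $X=(X_1,\dots,X_p)$ the baseline covariates ($p\ge0$), and $V_1,\dots,V_n$ the outcomes in temporal order. The observational domain, $G=O$, records all of them. The experimental domain, $G=E$, records $X$, $A$ and the \emph{short-term} outcomes $M=(V_1,\dots,V_m)$, where $1\le m<n$. The other outcomes are \emph{long-term}. The target is $Y=V_y$ for some $y>m$, and the parameters of interest are
\[
\theta_{\rm ATE}=\E[Y^{(1)}-Y^{(0)}\mid G=O],\qquad
\theta_{\rm ETT}=\E[Y^{(1)}-Y^{(0)}\mid A=1,G=O].
\]

Below, a \emph{variable} is a covariate or an outcome. For each $j$, the analyst specifies a set $\pa_j$ of variables preceding $V_j$, called its parents. Write $F_j=\pa_j\cup\{V_j\}$. We say that $V_j$ \emph{omits} $z$ if $z$ precedes $V_j$ and $z\notin\pa_j$. The hidden states $U_0,\dots,U_{n-1}$ take values in $\{1,\dots,k\}$. The analyst also specifies the set $J\subseteq\{1,\dots,n-1\}$ of periods in which the state can change.

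\begin{assumption}[Hidden-State Dynamics]\label{as:dyn}
Under treatment $a$, conditionally on $A$, $G$ and the history, with $U_{j-1}=u$, the outcome $V_j$ has density $f^a_{j,u}(\cdot\mid\pa_j)$. The state $U_j$ is then drawn from column $u$ of a column-stochastic matrix $K^a_j(F_j)$. For $j\notin J$, $K^a_j=I$. Consistency holds.
\end{assumption}

\begin{assumption}[Validity of the Experiment]\label{as:exp}
$A\independent U_0\mid\{X,G=E\}$ and $G\independent U_0\mid X$. Every combination of domain and treatment has positive probability given $X$.
\end{assumption}

Let $\mu^a_u(x)=p(U_0=u,X=x,A=a\mid G=O)$, and regard $\mu^a$ and $f^a_j$ as vectors in $\R^k$. We call $\mu^a$, $f_j^a$ and $K_j^a$ ($j\in J$) the \emph{kernels}.

\begin{assumption}[Regularity]\label{as:reg}
Each variable takes values in $[0,1]$. For a fixed $\kappa\in\{0,1,\dots,\infty\}$, all kernels are positive and of class $C^\kappa$. The diagonal entries of each $K_j^a$ exceed $1/2$.
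\end{assumption}

The last condition makes the transition matrices invertible. Let $\Theta$ be the set of all such lists $\vartheta$ of kernels, with the $C^\kappa$ topology. An effect is \emph{identified at $\vartheta$} if it takes the same value at every $\vartheta'\in\Theta$ that induces the same observed laws. The competitor $\vartheta'$ is arbitrary. A property is \emph{generic} if it holds on a countable intersection of open dense subsets of $\Theta$. Such an intersection is dense by Baire's theorem.

With $\circ$ denoting the entrywise product, define
\[
\beta^a_1=\mu^a,\qquad \alpha^a_j=f^a_j\circ\beta^a_j,\qquad \beta^a_{j+1}=K^a_j\alpha^a_j .
\]
Define $\tilde\alpha^a_j$ and $\tilde\beta^a_j$ by the same recursion started from $\mu^{1-a}$. Then $P_j^a=\one^\top\alpha^a_j$ is the joint density of $(X,V^{(a)}_1,\dots,V^{(a)}_j)$ and $A=a$ in the observational domain. Likewise $Q_j^a=\one^\top\tilde\alpha^a_j$ is their joint density with $A=1-a$. The observational data give $P^a_n$, and the experiment gives $(P^a_m+Q^a_m)/p(x\mid G=O)$. The information in the two domains is therefore exactly $(P_n^a,Q_m^a)_{a=0,1}$. With $\psi^a=\int v_yQ^a_y$,
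\begin{equation}\label{eq:effects}
\theta_{\rm ATE}=\E[(2A-1)Y\mid G=O]+\psi^1-\psi^0,\qquad
\theta_{\rm ETT}=\frac{\E[AY\mid G=O]-\psi^0}{p(A=1\mid G=O)} .
\end{equation}

\section{\citet{ghassami} Approach}\label{sec:prox}

Proximal data fusion posits a confounder $U$ and a proxy $Z$ with $Z\independent\{M,Y\}\mid\{U,A,G=O\}$, conditionally on the other covariates. Suppose $Z$ is complete for $U$ and some function $h$ solves $\E[Y-h(M,A)\mid Z,A,G=O]=0$. \citet{ghassami} show that the mean of $Y^{(a)}$ is then the mean of $h(M,a)$ in arm $a$ of the experiment.

\medskip\noindent{\bf Discussion of the proxy assumption.}
Equi-confounding and bespoke instruments require two associations to be numerically equal. The proxy assumption requires only the absence of certain direct effects, so it survives perturbations of the remaining mechanisms. In our notation it holds when all short-term outcomes and $Y=V_{m+1}$ omit the same covariate. The next section finds all patterns of absent effects that give generic identification.

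\section{A Complete Criterion for Data Fusion}\label{sec:crit}

\begin{definition}[Epochs]
An \emph{epoch} is a maximal run of indices $s,\dots,r$ with none of $s,\dots,r-1$ in $J$. Its outcomes share one hidden state. The variables preceding $V_s$ form its \emph{past}. The epoch is \emph{linked} if $s=1$, or $V_{s-1}$ omits a variable, or $s\le m$ and $V_s$ omits a variable.
\end{definition}

\begin{definition}[Blocks]
The graph $\Gamma$ of an epoch has vertices $0,s,\dots,r$, where $0$ represents the past and $F_0$ is the set of past variables. Vertices $i<j$ are adjacent if $F_i\not\subseteq\pa_j$. The connected components of $\Gamma$ are called \emph{blocks}. For a block $\cB$, the graph $\Gamma^*_\cB$ consists of $\cB$ and one new vertex $*$. This vertex is joined to the short-term outcomes in $\cB$ and, if the epoch is linked, to the outcomes in $\cB$ that omit a past variable.
\end{definition}

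Blocks consist of consecutive vertices (Lemma~\ref{lem:blocks}), so they are ordered in time.

\begin{definition}[Anchoring]
A long-term outcome in a block $\cB$ is \emph{anchored} if either of the following holds:
\begin{itemize}
\item[(i)] $\Gamma^*_\cB$ contains a path of odd length from $*$ to that outcome;
\item[(ii)] $\Gamma^*_{\cB'}$ contains a triangle, where $\cB'$ is $\cB$ or a later block of the same epoch.
\end{itemize}
\end{definition}

Let $\cA$ be the smallest set of outcomes that contains $Y$, contains $V_j$ for all $j\in J$ with $j<y$, and contains every outcome that is a parent of one of its members. It consists of $Y$ and the outcomes that can affect $Y$, whether through other outcomes or through the hidden state.

\begin{theorem}\label{thm:main}
Let $k\ge3$ and let Assumptions~\ref{as:dyn}--\ref{as:reg} hold. Consider the conditions
\begin{itemize}
\item[(C1)] for every $j\in J$ with $m\le j<y$, the outcome $V_j$ omits a variable;
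\item[(C2)] every long-term outcome in $\cA$ is anchored.
\end{itemize}
\textup{(a)} If both hold, then $\theta_{\rm ATE}$, $\theta_{\rm ETT}$ and the laws of $Y^{(0)}$ and $Y^{(1)}$ given $(X,A,G=O)$ are identified at generic $\vartheta$.

\noindent\textup{(b)} If either fails, then for all $\vartheta$ in an open dense subset of $\Theta$, the identified sets of $\theta_{\rm ATE}$ and $\theta_{\rm ETT}$ contain nondegenerate intervals.
\end{theorem}

\begin{remark}
The conditions involve only connectivity, triangles and two-colorings, so they can be checked in polynomial time. They do not depend on $k$ or $\kappa$. Part (a) also holds for $k=2$.
\end{remark}

The criterion reflects three mechanisms. An outcome that omits a variable reveals the hidden state up to a change of basis. A triangle forces that change of basis to be a relabeling. Without a triangle, the outcomes of a block fall into two groups that transform in opposite ways, and the effect is invariant only on the side containing the neighbors of $*$. Finally, (C1) carries the counterfactual law of the state from one epoch to the next, although the basis in each epoch may be unknown.

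\subsection{A Stable Confounder}

\begin{corollary}\label{cor:stable}
Let $J=\emptyset$ and $y=m+1$. If $Y$ omits a covariate, the effects are generically identified, whatever the parents of the short-term outcomes are.
\end{corollary}

\begin{example}\label{ex:markov}
Let $Z$ be a baseline test score, $M$ a third-grade score and $Y$ an eighth-grade score, with $Z\to M\to Y$. Class size $A$ depends on $Z$ and on a stable hidden type. The type affects all three scores, and $A$ affects $M$ and $Y$. Here $Z$ violates the proxy assumption of Section~\ref{sec:prox}, latent unconfoundedness fails, and there is only one short-term outcome. The effect is nevertheless generically identified. The proof uses both arms of the experiment, even for $\theta_{\rm ETT}$.
\end{example}

\subsection{A Confounder That Changes in Every Period}

\begin{corollary}\label{cor:evolve}
Let $k\ge3$ and $J=\{1,\dots,n-1\}$. The effects are generically identified if and only if each of $V_m,\dots,V_y$ omits a variable. The omitted variable may differ between periods.
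\end{corollary}

\begin{example}
Suppose a single short-term outcome $M$ omits the only covariate $Z$, while $Y=V_2$ has parent $Z$ and omits $M$, with $n=2$. The effects are generically identified if $J=\{1\}$, although $Z$ affects $Y$ directly. They are not if $J=\emptyset$. In Example~\ref{ex:markov} the reverse is true. A changing confounder can thus create identification as well as destroy it.
\end{example}

\subsection{The Required Length of the Experiment}

\begin{corollary}\label{cor:length}
Let $k\ge3$, and let the parents of each outcome be all covariates and the $d$ most recent outcomes (all earlier outcomes, if there are fewer).
\begin{itemize}
\item[(a)] If $J=\emptyset$, the effects are generically identified if and only if $n\ge d+3$, or $n=d+2$ and $y<n$.
\item[(b)] If $J=\{1,\dots,n-1\}$, they are generically identified if and only if $m\ge d+2$.
\end{itemize}
\end{corollary}

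For $d=1$ and a single long-term outcome, both conditions reduce to $m\ge3$. In this design, the three short-term outcomes used by \citet{imbens} cannot be reduced to two by any method.

\section{Estimation Strategies}\label{sec:est}

Given $N$ independent observations, let $\hat\vartheta$ maximize the likelihood formed from $P^A_n$ in the observational domain and from the density of $M$ given $(X,A)$ in the experimental domain. The effects are estimated by substituting $\hat\vartheta$ in \eqref{eq:effects}.

\begin{proposition}\label{prop:cons}
Suppose the effects are identified at $\vartheta$, and the maximization is over a set $\Theta_0\subset\Theta$ that contains $\vartheta$ and is compact in the supremum norm. Then the estimators are strongly consistent.
\end{proposition}

For Example~\ref{ex:markov}, identification also holds with discrete variables, outside a null set, and gives the parametric rate.

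\begin{proposition}\label{prop:disc}
In Example~\ref{ex:markov}, let $k\ge2$ and let $Z$, $M$, $Y$ take finitely many values, at least $3k^2$ each. For Lebesgue-almost every choice of positive probability tables, the effects are identified. Their estimators, computed from any $\hat\vartheta$ whose log-likelihood is within $o(1)$ of the supremum, are then $\sqrt N$-consistent and asymptotically normal.
\end{proposition}

\section{Conclusion and Discussion}\label{sec:conc}

Theorem~\ref{thm:main} decides, for every pattern of direct effects on the outcomes and every schedule of changes in the confounder, whether a short-term experiment generically identifies a long-term effect. A practitioner can apply it before collecting data, to see whether a baseline measurement, another experimental wave or a later observational wave would help. When it fails, a quantitative restriction such as equi-confounding, or partial identification, is needed.

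The theorem has limits. The number of states is finite and known, each change of state may depend on all of $F_j$, and the experiment records all covariates. It therefore does not replace the results of \citet{ghassami} for continuous confounders or for proxies absent from the experiment. Genericity is topological and does not cover special submodels, such as selection whose log odds are additive in $X$ and $U_0$. We prove no general rate of estimation. Several steps invert integral operators, so slow rates are to be expected in some designs.

\newpage
\begin{center}{\Large\bf SUPPLEMENTARY MATERIALS}\end{center}
\appendix

We drop the superscript $a$ when working in one arm, and write $e_u$ for the unit vectors. For the epoch under discussion, $s$ is its first index, $w=\beta_s$, $\tilde w=\tilde\beta_s$, and $o=\tilde w/w$ entrywise. These three vectors are functions of the past.

\section{Preliminaries}

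\subsection{The Structure of Blocks}

Write $i\prec j$ if $F_i\subseteq\pa_j$. This is a strict partial order, and $\Gamma$ is its incomparability graph. In particular, $\Gamma$ is unchanged if the outcomes of the epoch are reordered with parents kept before their children.

\begin{lemma}\label{lem:blocks}
\textup{(a)} Blocks are intervals. If $b$ and $b+1$ lie in one block, some outcome after $V_b$ in that block omits a variable preceding $V_{b+1}$. If $0\notin\cB$, no outcome in $\cB$ omits a variable preceding $\cB$.

\noindent\textup{(b)} If $\Gamma^*_\cB$ has no triangle, it is bipartite. The outcomes of each color form a chain under $\prec$.
\end{lemma}

\begin{proof}
(a) If $i<l<j$ and $i,j$ are adjacent, transitivity makes $l$ adjacent to one of them. So blocks are intervals. The other claims say that some edge crosses each cut inside a block, and that no edge joins two blocks.

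(b) A triangle-free incomparability graph is bipartite, because a poset without three incomparable elements is a union of two chains \citep{dilworth}. If the epoch is linked, put $*\prec j$ for each outcome $j$ not adjacent to $*$. This preserves transitivity, so $\Gamma^*_\cB$ without $0$ is an incomparability graph. The vertex $0$ can take the color of $*$.

If the epoch is not linked, two-color $\cB$. The neighbors of $*$ are the short-term outcomes in $\cB$, and they form a chain. If there are at least two, the first has a neighbor $c\in\cB$. We have $c\ne0$ because $V_s$ omits nothing. So $c$ is long-term and is adjacent to the whole chain. The chain therefore has one color, and $*$ takes the other.
\end{proof}

\subsection{Generic Properties}

Let $\Theta^+\supset\Theta$ be the convex set in which the transition matrices need only be stochastic with positive diagonal. All $\alpha_j$ and $\beta_j$ are positive on $\Theta^+$. Suppose a continuous function on $\Theta^+$ is real-analytic along every segment and is nonzero at one point, called a \emph{witness}. Then it is nonzero on an open dense subset of $\Theta$. Our witnesses modify the \emph{base point}, at which $f_j\equiv\one$, $K_j\equiv I$, and $\mu^0,\mu^1$ are constant with distinct ratios $\mu^1_u/\mu^0_u$. The \emph{own kernel} of a variable is $f_j$ for $V_j$, and $\mu$ for a covariate.

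The next lemma handles identities that involve an unknown competitor. Let $\mathcal Z$ be a nonempty set of variables. Call a kernel \emph{exposed} if it has an argument in $\mathcal Z$. For $\tau\in[0,1/4]$, let $\vartheta_\tau$ list the exposed kernels with each argument in $\mathcal Z$ restricted to $\{\tau,\tau+1/2\}$. We regard these as functions of binary indices and of the remaining arguments. Let $\mathcal H$ be the affine space of all such lists of continuous functions satisfying those normalizations that do not integrate over a variable in $\mathcal Z$. No inequalities are imposed.

\begin{lemma}\label{lem:free}
Let $\Sigma$ be a compact metric space. Let $\Phi(\sigma,\vartheta,h)$ be continuous on $\Sigma\times\Theta\times\mathcal H$, be polynomial in $h$, and depend on $\vartheta$ only through the unexposed kernels. For generic $\vartheta$ and every $\sigma\in\Sigma$,
\[
\Phi(\sigma,\vartheta,\vartheta_\tau)=0\ \text{ for all }\tau
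\quad\Longrightarrow\quad
\Phi(\sigma,\vartheta,h)=0\ \text{ for all }h\in\mathcal H .
\]
\end{lemma}

\begin{proof}
Fix $h$ and an integer $i$. Consider the set of $\vartheta$ for which some $\sigma$ satisfies the premise and $|\Phi(\sigma,\vartheta,h)|\ge1/i$. It is closed by compactness. Since $\mathcal H$ is separable, the exceptional set is a countable union of closed sets. It remains to show that its complement is dense.

Parameters with polynomial kernels are dense, so fix one, $\vartheta$. Choose $\tau_i\downarrow0$ and smooth functions $\varphi_i$ with disjoint supports in $(0,1/4)$, with $\varphi_i(\tau_i)=1$ and $\int\varphi_i=0$. Let $(h_i)$ list a countable dense set of smooth directions in $\mathcal H$, each infinitely often. To an exposed kernel with arguments $z_1,\dots,z_d$ in $\mathcal Z$, add
\[
\sum_i\varepsilon_i\sum_{b\in\{0,1\}^d}h_i(b,\cdot)\prod_{l=1}^d\varphi_i(z_l-b_l/2),
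\]
using the corresponding component of $h_i$. This preserves all normalizations. If $0<\varepsilon_i\le\tau_i^{\,i}$ and the $\varepsilon_i$ are small enough, the sum is arbitrarily small in $C^\kappa$. The new restriction at $\tau_i$ is $\vartheta_{\tau_i}+\varepsilon_ih_i$.

Suppose $\sigma$ satisfies the premise for the new parameter. For each listed direction $h$, the polynomial $(\tau,\varepsilon)\mapsto\Phi(\sigma,\vartheta,\vartheta_\tau+\varepsilon h)$ vanishes at infinitely many points $(\tau_i,\varepsilon_i)$. A nonzero polynomial has the form $\varepsilon^d\{g(\tau)+O(\varepsilon)\}$, where $|g(\tau)|$ exceeds a fixed power of $\tau$ for small $\tau>0$. It cannot vanish at these points for large $i$. So the polynomial is zero, and $\Phi(\sigma,\vartheta,\vartheta_0+h)=0$ for a dense set of directions $h$.
\end{proof}

In applications, $\sigma$ consists of finitely many numbers and $L^2$ functions that do not depend on $\mathcal Z$. The functions enter only through integrals against products of kernels. Closed balls of $L^2$ are weakly compact and metrizable, so a countable intersection covers all $\sigma$. We also intersect over rational evaluation points and over admissible orders within the current epoch. When we replace some exposed kernels, the others keep their values in $\vartheta_\tau$.

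\begin{lemma}\label{lem:cancel}
The following hold generically.

\noindent\textup{(a)} At every value of $\pa_j$, the components of $f_j$ are linearly independent functions of $V_j$.

\noindent\textup{(b)} Let $b\le c$ lie in one epoch, and put $v=(v_b,\dots,v_{c-1})$. Let $z$ precede $V_b$ and be a parent of $V_b,\dots,V_{c-1}$. Fix any values of the other variables preceding $V_b$. If $g\in L^2(dv)^k$ and $\int g^\top\beta_c\,dv=0$ for all $z$, then $g=0$. In particular, taking $b=c$, the components of $\beta_c$ are linearly independent functions of any one preceding variable.
\end{lemma}

\begin{proof}
For (b), apply Lemma~\ref{lem:free} with $\mathcal Z=\{z\}$, where $\sigma$ consists of $g$ and the fixed values. The value of the own kernel of $z$ becomes an arbitrary vector. So does $\beta_b$, which is its image under an invertible matrix. Replace each of $f_b,\dots,f_{c-1}$ by a density of its own variable alone, common to all states. Each $g_u$ is then orthogonal to every product of densities, so $g=0$. For (a), apply the lemma to $g^\top f_j$ with $\mathcal Z=\{V_j\}$.
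\end{proof}

\begin{lemma}\label{lem:odds}
The following hold generically in each epoch with $s\le m$. The entries of $o$ are distinct at rational points. For each past variable $z$, with the others fixed at rational values, the $k^2$ functions $o_uw_v$ of $z\in[0,1/4]$ are linearly independent. If $s=1$, so are the functions $1$ and $o_u/o_v$, $u\ne v$.
\end{lemma}

\begin{proof}
Linear independence follows from a nonzero determinant of finitely many values, so it suffices to find witnesses. The base point is one for the first claim. If $s=1$, the pair $(o,w)$ can take arbitrary positive values at finitely many points, up to a common scaling of $w$. The listed functions are distinct Laurent monomials in $(o,w)$, hence independent.

If $s>1$, modify the base point in two ways. Let the own kernel of $z$ vary with $z$; for a covariate, multiply $\mu^0$ and $\mu^1$ by the same vector function. Take $K_{s-1}=K=(1-\varepsilon)I+\varepsilon\one\one^\top/k$. Then $w$ can take any finitely many values in an open cone, up to a common scale, and $\tilde w=\Lambda w$, where $\Lambda$ is the conjugate by $K$ of the diagonal matrix of base ratios. The matrix $\Lambda$ is invertible, and its off-diagonal entries are nonzero for small $\varepsilon>0$. Suppose $\sum_{u,v}c_{uv}(\Lambda w)_uw_v/w_u$ vanishes identically. Its residue at $w_u=0$ gives $c_{uv}=0$ for $v\ne u$. Invertibility of $\Lambda$ then gives $c_{uu}=0$.
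\end{proof}

\section{Proof of Theorem~\ref{thm:main}(a)}

Fix a generic $\vartheta$ and a competitor with the same observed laws. Primes mark the competitor's quantities. Call an outcome \emph{relevant} if it is short-term or belongs to $\cA$. In this section we integrate the other outcomes out of $\tilde\alpha_j$, $\tilde\beta_j$ and $Q_j$ for $j\le y$. By the definition of $\cA$, this amounts to replacing their kernels by $\one$ in the tilde recursion. We must show that $Q'_y=Q_y$.

\begin{lemma}\label{lem:S}
If $V_c$ omits a variable, there is a continuous invertible matrix function $S_c$ of $\pa_c$ with
\[
\beta'_c=S_c\beta_c,\qquad f'_c=S_c^{-\top}f_c,\qquad \one^\top S_c=\one^\top .
\]
If also $V_c$ is relevant and $Q'_c=Q_c$, then $\tilde\beta'_c=S_c\tilde\beta_c$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cancel}, $P_c=\beta_c^\top f_c$ has rank $k$ as a function of the omitted variable and $V_c$, at all values of the other variables. Two factorizations with $k$ terms differ by an invertible matrix $S_c$. The formula $S_c^{-\top}=(\int f'_cf_c^\top dv_c)(\int f_cf_c^\top dv_c)^{-1}$ shows that it is a continuous function of $\pa_c$. Integrating $f'_c=S_c^{-\top}f_c$ gives the column sums. The last claim follows from $Q_c=\tilde\beta_c^\top f_c$ and Lemma~\ref{lem:cancel}(a).
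\end{proof}

Suppose each row of $S_c$ has at most one nonzero entry on a dense set of points. Then $S_c$ is a permutation matrix at those points, because it is invertible with unit column sums. By continuity it is one constant permutation matrix. We use this repeatedly.

\begin{lemma}[Passing between epochs]\label{lem:relay}
Let $1<s\le y$ and $r=s-1$. Suppose $V_r$ omits a variable and $Q'_r=Q_r$. Suppose $w'=Sw$, where $S$ is a continuous function of the past that does not depend on some past variable $z$. Then $\tilde w'=S\tilde w$.
\end{lemma}

\begin{proof}
Put $L=K_r\diag(f_r)$ and $D=L'S_rL^{-1}$. Both are functions of $F_r$. Lemma~\ref{lem:S} gives $w'=Dw$ and $\tilde w'=D\tilde w$. By Lemma~\ref{lem:cancel}(b), $D=S$ as soon as there is a past variable on which neither depends. If $z\notin F_r$, then $z$ is such a variable.

Suppose $z\in F_r$, and let $z_0$ be omitted by $V_r$. We show that $S$ does not depend on $z_0$. Fix the other past variables at rational values. Let $S^{(q)}$ and $\beta^{(q)}$, $q=0,\dots,k$, be the values of $S$ and $\beta_r$ at $k+1$ distinct rational values of $z_0$. Let $d_q$ be the signed maximal minors of $(\beta^{(0)},\dots,\beta^{(k)})$, so that $\sum_qd_q\beta^{(q)}=0$. Generically all $d_q$ are nonzero at $z=0$; varying the own kernel of $z_0$ gives a witness. Since $D$ and $L$ do not depend on $z_0$,
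\[
\sum_qd_qS^{(q)}L\beta^{(q)}=DL\sum_qd_q\beta^{(q)}=0\qquad\text{for all }z .
\]
Apply Lemma~\ref{lem:free} with $\mathcal Z=\{z\}$. Both $K_r$ and $f_r$ are exposed. So at $z=0$ the left side vanishes for every positive matrix $L$, and hence for every $L$. Take $L=e_ue_v^\top$ for all $u,v$. For each entry $(u',u)$, the vector $(d_qS^{(q)}_{u'u})_q$ is then a linear relation among the $\beta^{(q)}$, so it is proportional to $(d_q)_q$. Thus all $S^{(q)}$ are equal, and continuity finishes the proof.
\end{proof}

\begin{lemma}\label{lem:shadow}
Let $j<c$ lie in one epoch, with $j\le m$. Let $z\in\pa_j\setminus\pa_c$ be a past variable, and suppose $z,V_j\in\pa_l$ for $j<l<c$. Then $S_c$ does not depend on $V_j,\dots,V_{c-1}$, and $S_c^\top o'=o$.
\end{lemma}

\begin{proof}
Fix the variables before $V_j$, other than $z$, at rational values. Take distinct rational values $t_0,\dots,t_k$ of $V_j$, and put $v=(v_{j+1},\dots,v_{c-1})$. We have $\alpha'_j=\int S_c\beta_c\,dv$. The experiment gives $o'^\top\alpha'_j=Q_j=o^\top\alpha_j$. So the $k+1$ vectors $(\alpha'_j(t_q),Q_j(t_q))\in\R^{k+1}$ have determinant zero for all $z$.

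Apply Lemma~\ref{lem:free} with $\mathcal Z=\{z\}$. Let the values $f_j(t_q)$ be arbitrary. Let $f_{j+1},\dots,f_{c-1}$ be common to all states and concentrate at an arbitrary point $v^{(q)}$ when $V_j=t_q$. Write $S^{(q)}=S_c(t_q,v^{(q)})$. In the limit, the vectors $(x_q,o^\top(S^{(q)})^{-1}x_q)$ are linearly dependent for all $x_0,\dots,x_k\in\R^k$. Taking $x_q=e_q$ for $q\ge1$ shows that $o^\top(S^{(0)})^{-1}$ does not depend on $(t_0,v^{(0)})$. This holds for every $z\in[0,1/4]$, and these values of $o$ span $\R^k$ by Lemma~\ref{lem:odds}. The first claim follows by continuity. Now $\alpha'_j=S_c\alpha_j$, so $(S_c^\top o'-o)^\top\alpha_j=0$ for all $v_j$. Lemma~\ref{lem:cancel}(a) gives the second claim.
\end{proof}

\begin{lemma}[Triangles]\label{lem:tri}
If $\Gamma^*_\cB$ contains a triangle, there is a permutation matrix $\Pi$ such that $w'=\Pi w$ and $f'_j=\Pi f_j$ for all $j$ in the epoch up to the end of $\cB$.
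\end{lemma}

\begin{proof}
It suffices to find one $c\in\cB$ with $S_c=\Pi$. Indeed, this gives $\alpha'_c=\Pi\alpha_c$, and integration gives the claim up to $c$. If $c$ is not last in $\cB$, let $\bar c$ be the first later outcome that omits a variable $z$ preceding $V_{c+1}$. It exists by Lemma~\ref{lem:blocks}. Then $\int(S_{\bar c}-\Pi)\beta_{\bar c}\,dv_{c+1}\cdots dv_{\bar c-1}=0$ for all $z$. Lemma~\ref{lem:cancel}(b) gives $S_{\bar c}=\Pi$, and we iterate.

\medskip\noindent\emph{Case 1: $\cB$ contains a triangle $i<j<c$ of $\Gamma$.}
Take $c$ minimal given $i$ and $j$, and let $\mathcal Z=(F_i\cup F_j)\setminus\pa_c$. This set meets both $F_i$ and $F_j$. For $j<l<c$, minimality gives $i\prec l$ or $j\prec l$. So $f_j,\dots,f_{c-1}$ are all exposed.

Choose $W\in F_i\setminus\pa_j$. Give each of $W$ and $V_j$ two values: $\tau$ and $\tau+1/2$ if it lies in $\mathcal Z$, and two distinct rationals otherwise. Set the other variables in $\mathcal Z$ to $\tau$. Fix the remaining variables before $V_j$ at rational values. On this $2\times2$ grid, each component of
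\[
\beta'_j\circ f'_j=\int S_c\beta_c\,dv_{j+1}\cdots dv_{c-1}
\]
has determinant zero, because $f'_j$ does not depend on $W$.

By Lemma~\ref{lem:free}, we may give $f_j$ arbitrary values $\gamma^1,\gamma^2$ at the two values of $V_j$. We may also let $f_{j+1},\dots,f_{c-1}$ concentrate at any point. Let $g^{pq}$ be one fixed row of $S_c$, evaluated at that point and at grid point $(p,q)$. It does not depend on $\tau$. Let $b^p$ be $\beta_j$ at the $p$th value of $W$. Then $\det\big(\sum_ug_u^{pq}b_u^p\gamma_u^q\big)_{p,q}=0$. For $u\ne v$, the coefficient of $\gamma^1_u\gamma^2_v$ gives
\[
g^{11}_ug^{22}_v\,\rho(\tau)=g^{21}_ug^{12}_v,\qquad \rho(\tau)=\frac{b^1_ub^2_v}{b^2_ub^1_v}.
\]

Generically $\rho$ is not constant. To find a witness, take $z\in\mathcal Z\cap F_i$. If $W$ and $z$ are arguments of one $f_l$ or of $\mu$, vary component $u$ of that kernel at the base point. This covers $i\ne0$, $s=1$ and $W=z$. Otherwise $W$ and $z$ are distinct past variables and $s>1$. Multiply component $u$ of their own kernels by functions $\lambda(W)$ and $\nu(z)$, and take $K_{s-1}=I+(e_u-e_v)e_v^\top/2$. Then $\beta_{j,u}/\beta_{j,v}=1+C\lambda(W)\nu(z)$ with $C>0$. This gives a nonconstant $\rho$ when $\nu$ varies and $\lambda$ differs at the two values of $W$.

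Hence $g_u^{11}g_v^{22}=0$. Let each pair of rational values merge, and recall that $S_c$ does not depend on $\mathcal Z$. By continuity, each row of $S_c$ has at most one nonzero entry.

\medskip
Assume from now on that $\Gamma$ has no triangle in $\cB$. The given triangle is then $\{*,j,c\}$ with $j<c$. Its two outcomes are not both adjacent to $0$. So one of them is short-term, and hence $j$ is.

\medskip\noindent\emph{Case 2: every past variable in $\pa_j$ is in $\pa_c$.}
If $c$ were adjacent to $0$, then $j$ would be too. So $c$ is short-term, and it omits an outcome $W$ of the epoch. By Lemma~\ref{lem:S}, $o'\circ S_c\beta_c=S_c(o\circ\beta_c)$. None of $o$, $o'$, $S_c$ depends on $W$, so $\diag(o')S_c=S_c\diag(o)$. Where the entries of $o$ are distinct, each row of $S_c$ has one nonzero entry. Lemma~\ref{lem:odds} supplies a dense set of such points.

\medskip\noindent\emph{Case 3: some past variable $z$ lies in $\pa_j\setminus\pa_c$.}
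Then $0\in\cB$. Redefine $j$ as the first outcome of the epoch with parent $z$, and $c$ as the first later outcome that omits $z$. Neither index increases, and both remain in $\cB$. An outcome between them is adjacent to $c$, so it is not adjacent to $j$ and has $V_j$ as a parent. Lemma~\ref{lem:shadow} applies. With $S=S_c$, it gives $\beta'_j=S\beta_j$ and $o'=S^{-\top}o$. We also have $\tilde\beta'_j=S\tilde\beta_j$ in each of the following situations.
\begin{itemize}
\item If $c$ is short-term, integrate $\tilde\beta'_c=S\tilde\beta_c$.
\item If $j>s$, put $\pi=f_s\circ\dots\circ f_{j-1}$. By Lemma~\ref{lem:S}, the matrix $\diag(\pi')S_s\diag(\pi)^{-1}$ maps $\beta_j$ to $\beta'_j$ and $\tilde\beta_j$ to $\tilde\beta'_j$. It does not depend on $z$, so it equals $S$ by Lemma~\ref{lem:cancel}(b).
\item If $c$ is long-term and $j=s>1$, the epoch is linked, because the original $c$ was a long-term neighbor of $*$. The outcome $V_s$ omits nothing, since otherwise $\{0,s,c\}$ would be a triangle. So $V_{s-1}$ omits a variable, and Lemma~\ref{lem:relay} applies.
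\end{itemize}
In these situations $(S^{-\top}o)\circ(S\beta_j)=S(o\circ\beta_j)$ for all $z$. The ratio $\beta_j/w$ does not depend on $z$. Lemma~\ref{lem:odds} therefore gives $(S^{-\top})_{u'u}S_{u'v}=0$ for all $u'$ and all $u\ne v$, at rational points. Neither matrix has a zero row, so each row of $S$ has one nonzero entry.

The remaining situation has $j=s=1$. Here we use both arms. Since $o^a=\mu^{1-a}/\mu^a$, we have $o^0\circ o^1=\one$, and the same holds for the competitor. With $H^a=(S^a)^{-\top}$,
\begin{equation}\label{eq:arms}
\sum_{u,v}H^0_{u'u}H^1_{u'v}\,o^0_u/o^0_v=1\qquad\text{for all $z$ and $u'$}.
\end{equation}
Lemma~\ref{lem:odds} gives $H^0_{u'u}H^1_{u'v}=0$ for $u\ne v$. So each $H^a$, and hence each $S^a$, has one nonzero entry per row.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We proceed through the epochs up to that of $Y$. Let $\ell$ be the last relevant outcome of the current epoch. It is either $y$ or the last index of the epoch. We show $Q'_\ell=Q_\ell$, assuming $Q'_{s-1}=Q_{s-1}$ if $s>1$. For $\ell\le m$ the experiment gives this. So let $\ell>m$, and let $\cB$ be the block of $\ell$. If $s>m$, then by (C1) the epoch is linked and Lemma~\ref{lem:relay} is available.

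First suppose that $\Gamma^*_{\cB'}$ has a triangle, where $\cB'$ is $\cB$ or a later block. By Lemma~\ref{lem:tri}, $w'=\Pi w$ and $f'_j=\Pi f_j$ for $s\le j\le\ell$. Also $\tilde w'=\Pi\tilde w$. This follows from $Q'_s=Q_s$ if $s\le m$, and from Lemma~\ref{lem:relay} otherwise. Hence $Q'_\ell=Q_\ell$.

Otherwise $\Gamma^*_\cB$ is bipartite. By (C2), the relevant outcomes in $\cB$ are at odd distance from $*$, so they form a chain $\cC$. Since $*$ has a neighbor, $\cB$ contains $0$ or a short-term outcome. All outcomes of the epoch before $\cB$ are therefore short-term. Reorder the outcomes in $\cB$ so that $\cC$ comes first. Then $Q_j=o^\top\alpha_j$ for $s\le j\le\ell$. The first element of $\cC$ is the least odd outcome under $\prec$, because $\cC$ is closed under taking parents within $\cB$. It is therefore short-term, or it omits every past variable omitted by a neighbor of $*$. In either case it is adjacent to $*$. Let $b$ be the last element of $\cC$ adjacent to $*$.

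\emph{Step 1: $Q'_b=Q_b$.} This is known if $b$ is short-term. Otherwise $V_b$ omits a past variable $z$, and so do $V_s,\dots,V_{b-1}$. We have $w'=S_sw$ and $\tilde w'=S_s\tilde w$, by Lemma~\ref{lem:S} if $s\le m$ and by Lemma~\ref{lem:relay} otherwise. Put $\pi=f_s\circ\dots\circ f_b$. The equality $P'_b=P_b$ reads $w^\top(S_s^\top\pi'-\pi)=0$ for all $z$. So $S_s^\top\pi'=\pi$, and $Q'_b=\tilde w^\top S_s^\top\pi'=Q_b$.

\emph{Step 2: from $b$ to $\ell$, if $b<\ell$.} The elements of $\cC$ after $b$ have all earlier outcomes of the epoch as parents. They also omit no past variable. In a linked epoch, this holds because they are not adjacent to $*$. In an unlinked epoch, it holds because $V_s$ is short-term, omits nothing, and precedes them under $\prec$.

Let $c$ be the first outcome after $b$ that omits a variable $z$ preceding $V_{b+1}$. It exists in $\cB$ by Lemma~\ref{lem:blocks}. It comes after $\ell$ and is adjacent to $\ell$. We claim that $S_c^\top o'=o$. If $z$ is an outcome of the epoch, then $S_c^\top o'-o$ does not depend on $z$, and
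\[
\int(S_c^\top o'-o)^\top\beta_c\,dv_{b+1}\cdots dv_{c-1}=Q'_b-Q_b=0 .
\]
Lemma~\ref{lem:cancel}(b) gives the claim. Suppose instead that $z$ is a past variable. Since $c$ is at even distance from $*$, the epoch is not linked. Then $b$ is short-term and $z\in\pa_s\subseteq\pa_b$, so Lemma~\ref{lem:shadow} gives the claim. Thus $o'^\top\beta'_c=o^\top\beta_c$. Integrating out the outcomes after $\ell$ gives $Q'_\ell=Q_\ell$.

The induction yields $Q'_y=Q_y$ in both arms. Together with $P_y$ and \eqref{eq:effects}, this proves (a).
\end{proof}

\section{Proof of Theorem~\ref{thm:main}(b)}

In this section no outcome is integrated out of the tilde recursion. For each $\vartheta$ we construct a path $\vartheta'(t)\in\Theta$, for small $t$, that starts at $\vartheta$ and preserves $P^a_n$ and $Q_m^a$. The derivatives of $\psi^0$ and $\psi^1$ at $t=0$ are integrals of rational functions of the kernels, with denominators positive on $\Theta^+$. They are therefore analytic along segments. By \eqref{eq:effects}, it suffices to find a witness at which $\psi^0$ has nonzero derivative and $\psi^1$ is constant. Write $\bar v_j=v_j-1/2$.

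\subsection{Failure of (C1)}

Suppose $r\in J$, $m\le r<y$, and $V_r$ omits nothing. In arm $0$, put
\[
K'_r=K_r+t(e_1-e_2)\xi^\top,\qquad \xi=\alpha_{r,2}e_1-\alpha_{r,1}e_2 .
\]
This is a valid kernel, because $F_r$ contains all variables up to $V_r$. Since $\xi^\top\alpha_r=0$, the law $P_n$ is unchanged. The law $Q_m$ does not involve $K_r$. At the base point modified by $f^0_{y,1}=1+\bar v_y$, the derivative of $\psi^0$ is $\xi^\top\mu^1/12\ne0$.

\subsection{A Transformation of One Block}

Let $j_1\prec\dots\prec j_q$ be a chain, and let $\lambda_u$ be functions of $\pa_{j_1}$, of either sign. Put
\[
\Psi_i=\sum_u\lambda_uf_{j_1,u}\cdots f_{j_i,u},\qquad i=0,\dots,q .
\]
If $\Psi_q>0$, then $\Psi_i/\Psi_{i-1}$ is a density of $V_{j_i}$ given $\pa_{j_i}$. Indeed, $\Psi_i$ depends only on $F_{j_i}$ and integrates to $\Psi_{i-1}$. So a positive linear combination of products along a chain is again such a product, with weight $\sum_u\lambda_u$. The same holds for each initial segment. This is the argument of \citet{kuhn}.

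Now consider a block whose outcomes are split into two chains, with entrywise kernel products $R$ and $B$. An empty product is $\one$. In the rest of this section, $w$ and $\tilde w$ are the values of $\beta$ and $\tilde\beta$ at the first outcome of the block. Their ratio is still $o$. Suppose that every variable preceding the block's outcomes is a parent of every outcome in the chain of $R$. Let $T$ be a matrix close to $I$ with $T\one=\one$, depending only on variables that are parents of all outcomes in the block. By the previous paragraph,
\begin{equation}\label{eq:move}
w'=T^{-\top}w,\qquad w'\circ R'=T^{-\top}(w\circ R),\qquad B'=TB
\end{equation}
defines valid kernels for the block.

At the last index $r$ of the block, $\alpha_r=w\circ R\circ B$ becomes $D\alpha_r$. Here we may take either
\[
D=\diag(B')T^{-\top}\diag(B)^{-1}\qquad\text{or}\qquad D=\diag(w'\circ R')\,T\diag(w\circ R)^{-1}.
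\]
Both matrices have unit column sums. Use the first if $V_r$ is in the chain of $B$, and the second otherwise. Then $D$ is a function of $F_r$.

\subsection{Failure of (C2)}

Let $V_l\in\cA$ be long-term and not anchored, and let $\cB$ be its block. Neither $\cB$ nor any later block of the epoch gives a triangle. Two-color $\Gamma^*_\cB$ so that $*$ and $l$ have the same color, called even. The short-term outcomes in $\cB$ form an initial segment of the odd chain. If $0\in\cB$ and the epoch is linked, then $0$ is even, because it shares a neighbor with $*$. We apply \eqref{eq:move} in arm $0$ with
\[
T=I+t\,\xi(e_2-e_1)^\top,
\]
as follows.
\begin{itemize}
\item[(i)] \emph{$0\in\cB$ is even.} Let $R$ be the even chain and $\xi=e_1$. If $s>1$, set $K'_{s-1}=T^{-\top}K_{s-1}$. If $s=1$, replace each $\mu^a$ by $T^{-\top}\mu^a$ and carry out the construction in both arms. Either way $\tilde w'=T^{-\top}\tilde w$.
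\item[(ii)] \emph{$0\notin\cB$.} Let $R$ be the even chain. Let $\xi$ be the cross product of the first three coordinates of $w$ and $\tilde w$, padded with zeros. This is the only use of $k\ge3$. Then $T^{-\top}$ fixes $w$ and $\tilde w$, and no earlier kernel changes.
\item[(iii)] \emph{$0\in\cB$ is odd.} The epoch is not linked, so $s>1$ and $V_{s-1}$ omits nothing. Let $R$ be the odd chain and $\xi=e_1$. Set $K'_{s-1}=\diag(w')\,T\diag(w)^{-1}K_{s-1}$, where $w'=T^{-\top}w$. This matrix has unit column sums. It produces $w'$ and the odds $o'=To$.
\end{itemize}

In each case $Q_m$ is preserved. This is clear if $\cB$ has no short-term outcome. Otherwise let $\pi$ be the product of its short-term kernels. In (i) and (ii), $Q'_m=(T^{-\top}\tilde w)^\top T\pi=Q_m$. In (iii), $Q'_m=(To)^\top T^{-\top}(w\circ\pi)=Q_m$.

Next treat the later blocks of the epoch in turn. Each is a union of two chains and contains only long-term outcomes. Its entering vector has changed from some $w$ to some $w'$ with the same sum. Apply \eqref{eq:move} with
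\[
T^\top=I+(w-w')\one^\top/(\one^\top w),
\]
which satisfies $T\one=\one$ and $T^{-\top}w=w'$. At the last index $r$ of the epoch we obtain $\alpha'_r=D\alpha_r$, where $D$ is a function of $F_r$ with unit column sums. Hence $P'_r=P_r$. If $r<n$, set $K'_r=K_rD^{-1}$, so that $\beta'_{r+1}=\beta_{r+1}$, and keep all later kernels. Thus $P_n$ is preserved. For small $t$, all kernels satisfy Assumption~\ref{as:reg}.

It remains to find a witness. Since $V_l\in\cA$, there are indices $l=l_0,\dots,l_q$, each outcome a parent of the next, such that either $l_q=y$, or $l_q\in J$ and $l_q<y$. Modify arm $0$ of the base point by
\[
f_{l,1}=1+\bar v_l,\qquad f_{l_i}=(1+\bar v_{l_i}\bar v_{l_{i-1}})\one\quad(1\le i\le q).
\]
If $l_q\ne y$, also set $f_{y,1}=1+\bar v_y$, and let every column of $K_{l_q}$ equal $\{\one+\bar v_{l_q}(e_1-e_2)\}/k$.

Let $\phi$ be the conditional mean of $Y$ given the variables through $\cB$ and the hidden state of the epoch. It does not depend on the state. It is a nonconstant affine function of the last $V_{l_i}$ in $\cB$. The later modifications do not alter $\phi$, because \eqref{eq:move} fixes a block whose kernels are common to all states, and because $\one^\top D^{-1}=\one^\top$. Moreover,
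\[
\int\phi\,(R\circ B)=c_0\one+c_1e_1\qquad\text{with }c_1\ne0 .
\]
In (i) and (ii), $B$ has equal components, so $\psi^0=\text{const}+c_1w_1(T^{-1}o')_1$. In both cases $o'_1=o_1$. The derivative at $t=0$ is therefore $c_1w_1\xi_1(o_1-o_2)$. It is nonzero, because $\xi_1$ equals $1$ in (i) and $w_2w_3(o_3-o_2)$ in (ii). In (iii), $R$ has equal components, so
\[
\psi^0=\text{const}+c_1(T^\top\tilde w')_1=\text{const}+c_1w_1\{o_1+t(o_2-o_1)\},
\]
which also has nonzero derivative. In arm $1$ the outcome $Y$ remains uniform, so $\psi^1$ is constant. This proves (b).\qed

\section{Proofs of the Corollaries and of Section~\ref{sec:est}}

\begin{proof}[Proof of Corollaries~\ref{cor:stable}--\ref{cor:length}]
In Corollary~\ref{cor:stable}, (C1) is vacuous. The only long-term member of $\cA$ is $Y$, and it is adjacent to $*$.

In Corollary~\ref{cor:evolve}, each epoch has one outcome, so there are no triangles. Condition (C1) says that each of $V_m,\dots,V_{y-1}$ omits a variable. Under (C1), the epochs of $V_{m+1},\dots,V_y$ are linked. Each of these outcomes is then anchored exactly when it omits a variable.

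In Corollary~\ref{cor:length}, $V_j$ omits a variable exactly when $j\ge d+2$. This gives (b). For (a), the first $d+1$ outcomes form a chain, each later outcome is adjacent to all other outcomes, and $0$ is isolated. If $n\ge d+3$, the outcomes form one block with a triangle. If $n=d+2$, they form a star whose center $n$ is even and whose leaves are odd. If $n\le d+1$, then $Y$ is isolated.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cons}]
The log-likelihood of one observation is jointly continuous in the observation and the parameter, on a compact set. Its sample mean therefore converges uniformly, almost surely. Every limit point of $\hat\vartheta$ maximizes the expected log-likelihood, so it induces the true observed laws and the true effects. The effects are continuous on $\Theta_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:disc}]
Let $Z$ have $\nu\ge3k^2$ values, and write $\alpha(z,v)$ for $\alpha_1$ at $M=v$. Almost everywhere, the rank argument of Lemma~\ref{lem:S} gives $\alpha'(z,v)=S_v\alpha(z,v)$. The experiment gives
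\[
\{S_v^\top o'(z)-o(z)\}^\top\alpha(z,v)=0 .
\]
Restrict attention to $3k$ values of $v$. Given $o$, the array $\alpha$ on this grid varies over an open set. Call a cell \emph{inexact} if the vector in braces is nonzero. For fixed $(o',S)$, each inexact cell imposes one independent linear constraint on $\alpha$. The pair $(o',S)$ has $k\nu+3k^3$ coordinates. So the arrays admitting a solution with more than $k\nu+3k^3$ inexact cells form a semialgebraic set of positive codimension.

Outside this set, some $v_0$ has at most $\nu/3+k^2\le\nu-k^2$ inexact cells. Thus $o'(z)=S_{v_0}^{-\top}o(z)$ at $k^2$ values of $z$. Almost everywhere, for each $v$, the $k^2$ products $o_u\alpha_{u'}(\cdot,v)$ are linearly independent on any $k^2$ values of $z$. Hence $S_v=S_{v_0}$ for every $v$. Since the vectors $\alpha(z,\cdot)$ span $\R^k$, it follows that $S_{v_0}^\top o'=o$ for every $z$. Equation~\eqref{eq:arms} now shows that $S_{v_0}$ is a permutation matrix, which proves identification.

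The parametrization by probability tables is rational. At almost every parameter it is a submersion onto a neighborhood of a smooth point of the Zariski closure of the model, and identification holds on a neighborhood of that parameter. Near the true law, the model is therefore a smooth manifold. A local section expresses each effect as a smooth function on it. The claim follows from asymptotic normality of maximum likelihood in smooth multinomial models \citep{birch} and the delta method.
\end{proof}

\end{document}
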